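# The Price of Overlap in Branch and Bound with Balls

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Overlapping branch and bound repeatedly replaces a ball in $\mathbb R^n$ by $N$ smaller balls that cover it. Suppose that a fixed pattern with radius ratios $\rho_i$ is used and that no balls are merged. Certifying a flat objective to tolerance $\varepsilon$ with cubic lower bounds then takes $\Theta(\varepsilon^{-s/3})$ iterations, where $\sum_i\rho_i^s=1$. We determine the least possible $s$ as $n\to\infty$, allowing arbitrary unequal radii. For $n^{1+\Omega(1)}\le N\le n^{o(n)}$ it is
$$n+(1+o(1))\,n\,\frac{\log(n\sqrt{\log N})}{\log(N/n)}.$$
Thus $n^3$ sub-balls achieve $s=(3/2+o(1))n$, while $3^n$ sub-balls achieve $n+(3/2+o(1))\log_3n$ and no better. We also show that the fewest balls that cover a ball, with at most half its radius and at most twice its volume in total, is $n^{(n/2)\log^*n+O(n)}$.

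## 1 Introduction

This paper concerns the branching step in methods for the global optimization problem
$$\min_{x\in\mathcal D}f(x),$$
where $\mathcal D\subset\mathbb R^n$ is a convex body and $f$ has a Lipschitz continuous Hessian. Fowkes, Gould, and Farmer (2011) proposed branching on balls, because a cubic underestimator of $f$ can be minimised efficiently over a ball. Balls do not tile, so their sub-balls must overlap. Those authors split each ball into $3^n$ sub-balls, identified this number as the main drawback of the method, and offered a cheaper heuristic, based on kissing configurations, that leaves holes. Later work has improved the bounds and the implementation (Cartis, Fowkes, and Gould, 2015; Dym, 2020). We ask what the best splitting rule with a given number of sub-balls can achieve, and how many sub-balls it takes to keep the overlap bounded.

For equal balls much is known about the underlying geometry. Space can be covered with density $O(n\log n)$ (Rogers, 1957), and density $\Omega(n)$ is necessary (Coxeter, Few, and Rogers, 1959). There are corresponding constructions for spheres and balls (Rogers, 1963; Böröczky and Wintsche, 2003; Verger-Gaugry, 2005; Dumer, 2007). A splitting rule, however, may mix radii freely. In that setting Glazyrin (2019a) proved $\sum_i\rho_i>n$, and Glazyrin (2019b) proved $\sum_i\rho_i^\alpha\ge n-\lceil\alpha\rceil\log^2n$. The latter is vacuous once $\alpha\ge n/\log^2n$, whereas the cost of branch and bound is governed by powers $\alpha\ge n$. For these we know of no earlier lower bound that improves substantially on a comparison of volumes.

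Our main results, Theorems 3.3 and 4.4, give matching bounds for arbitrary radii. The first uses the inequality of Šidák (1967). Gluskin (1989) applied this inequality to polytopes, and Hoehner and Kur (2025) applied it to $e^{o(\sqrt n)}$ congruent antipodal caps, in the partial covering problem of Erdős, Few, and Rogers (1964). We apply it locally, around a random point, which allows unequal caps, no symmetry and up to $n^{o(n)}$ caps. The second uses a Gaussian walk that is slowed in dangerous directions, an idea borrowed from Lovett and Meka (2015), and a comparison by convex test functions in the manner of Bentkus (2004).

In §2 we define splitting rules and relate them to iteration counts. We find the best exponent in §3 and the cost of bounded overlap in §4. §5 applies the results to the two rules mentioned above, and §6 concludes.

### 1.1 Notation

Let $B(c,\rho)$ be the closed Euclidean ball with centre $c$ and radius $\rho$, and let $\mathbb B=B(0,1)$. Volume is normalised so that $\operatorname{vol}B(c,\rho)=\rho^n$. Logarithms are natural, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to at most $1$. Unsubscripted $C$ and $c$, when used as constants, are positive and absolute and may change from line to line. Except in §2, $n$ is sufficiently large. We put $m=n-1$.

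Let $\Psi(t)$ be the normalised measure of the cap $\{y\in S^{n-1}:y^Tu\ge t\}$, where $\|u\|=1$. For $0\le t<1$,
$$\Psi(t)\le\tfrac12(1-t^2)^{m/2},\qquad c\,\frac{(1-t^2)^{m/2}}{1+\sqrt n\,t}\le\Psi(t)\le C\,\frac{(1-t^2)^{m/2}}{1+\sqrt n\,t}.\tag{1.1}$$
The first bound follows by rescaling the integral $\int_0^\rho z^{n-2}(1-z^2)^{-1/2}dz$, with $\rho^2=1-t^2$, to which $\Psi(t)$ is proportional. The others are standard (see Böröczky and Wintsche, 2003). Writing $q(t)=mt^2/(1-t^2)$, we deduce that for all $\kappa>0$
$$\Psi(\kappa t)\le C\max\{1,1/\kappa\}\,e^{(1-\kappa^2)q(t)/2}\,\Psi(t).\tag{1.2}$$

If $\rho<1$, then $B(c,\rho)\cap S^{n-1}$ lies in a cap with $t=\sqrt{1-\rho^2}$. Indeed, its points satisfy $2y^Tc\ge\|c\|^2+t^2\ge2t\|c\|$.

## 2 Description of the Splitting Rules

A *splitting rule* is a finite family $\mathcal S=\{B(c_i,\rho_i)\}$, with $0<\rho_i<1$, that covers $\mathbb B$. It replaces a ball $B(x,r)$ by the sub-balls $B(x+rc_i,r\rho_i)$. Its *overlap* is $\sum_i\rho_i^n$, and its *exponent* is the number $s\ge n$ for which $\sum_i\rho_i^s=1$. Let $\sigma(n,N)$ be the infimum of the exponents of rules with at most $N$ balls.

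Following Fowkes et al. (2011), the lower bound $\alpha(\mathcal B)$ is the minimum over $\mathcal B$ of the quadratic Taylor model at the centre $x_{\mathcal B}$ minus $L_H\|x-x_{\mathcal B}\|^3/6$. Here $L_H$ is a Hessian Lipschitz constant. The upper bound $\beta(\mathcal B)$ is the value of $f$ at a point of $\mathcal B\cap\mathcal D$.

**Algorithm 2.1. Branch and Bound with the Rule $\mathcal S$**

0. Start with a list containing one ball that covers $\mathcal D$.
1. While $\min\beta-\min\alpha>\varepsilon$, the minima being taken over the list:
   - (a) Replace a ball with the least $\alpha$ by its sub-balls.
   - (b) Drop the balls that miss $\mathcal D$ or have $\alpha>\min\beta$.
2. Return $\min\beta$.

The flat objective is the classical hard instance. Any deterministic method that knows only $L_H$ needs $\Omega(\varepsilon^{-n/3})$ evaluations to certify it (Nemirovski and Yudin, 1983). The next lemma shows that the excess $s-n$ is the further price paid for the splitting rule.

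**Lemma 2.2.** *Let $f\equiv0$ and $L_H>0$. As $\varepsilon\to0$ with everything else fixed, Algorithm 2.1 takes $\Theta(\varepsilon^{-s/3})$ iterations.*

**Proof:** A ball of radius $r$ has $\alpha=-L_Hr^3/6$ and $\beta=0$. It is therefore split exactly when $r>r_\varepsilon:=(6\varepsilon/L_H)^{1/3}$ and it and all its ancestors meet $\mathcal D$.

Take any ball and split it and its descendants, ignoring $\mathcal D$, until all radii are at most $r_\varepsilon$. Splitting preserves the sum of the $s$-th powers of the radii, and the final radii are $\Theta(r_\varepsilon)$. So there are $\Theta(r_\varepsilon^{-s})$ final balls and $\Theta(r_\varepsilon^{-s})$ splits. This gives the upper bound.

For the lower bound, follow a chain of sub-balls containing a fixed interior point of $\mathcal D$. All descendants of $B(x,r)$ lie within $O(r)$ of $x$, so some ball of the chain has all its descendants inside $\mathcal D$. Apply the count to that ball. □

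## 3 The Best Exponent

We begin with two lemmata. The first is a version of the construction of Rogers (1963) that is uniform as $\rho\to1$. It uses the theorem of Böröczky and Wintsche (2003) that $S^{n-1}$ can be covered by equal caps of any given acute radius with total measure at most $400\,n\log n$.

**Lemma 3.1.** *Let $n^{-1/2}\le\rho<1$ and $\ell=-m\log\rho$. Then $\mathbb B$ can be covered by $C_1n\log n\,\sqrt{1+\ell}\,e^\ell$ balls of radius $\rho$, where $C_1$ is absolute.*

**Proof:** Let $\rho<R\le1$ and $t^2=1-\rho^2/R^2$, so that $nt^2\le4\ell$. By (1.1), the sphere is covered by $Cn\log n\,\sqrt{1+\ell}\,e^\ell R^m$ caps $\{y^Tu\ge t\}$. If $y$ is in such a cap and $\max\{0,2t^2-1\}\le z\le1$, then
$$\|zy-tu\|^2\le z^2-2zt^2+t^2\le1-t^2.$$
Since $2t^2-1\le1-2/n$, the balls $B(Rtu,\rho)$ cover the shell $(1-2/n)R\le\|x\|\le R$. Use these for each $R=(1-2/n)^j>\rho$, and add $B(0,\rho)$. The sum of the numbers $R^m$ is bounded. □

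The second lemma finds a point missed by a family of unequal caps.

**Lemma 3.2.** *Fix $\eta\in(0,1)$, let $n$ be large in terms of $\eta$, and let $1/n\le Q\le n^2$. Consider finitely many caps $\{y^Tu_i\ge t_i\}$ with $0<t_i<1$, and put $q_i=q(t_i)$. Suppose that*

*(C1) the total measure $V$ of the caps is at most $n^{1-\eta}$;*

*(C2) the caps with $q_i<Q$ have total measure at most $3/4$;*

*(C3) $q_i\le n^{\eta/5}Q$ for all $i$.*

*Then the caps do not cover $S^{n-1}$.*

**Proof:** Put
$$d^2=\frac{16\log n}{Q},\qquad\delta=n^{-\eta/3},\qquad\lambda^2=1+(1-\delta)d^2,\qquad\bar\lambda^2=1+\frac{d^2}4,$$
and note that $1/n\le d\le n$. Let $x$ be uniform on the sphere. Given $x$, let $g$ be a centred Gaussian vector in $x^\perp$ with covariance $(d^2/m)I$. Then $\chi=\|g\|^2/d^2$ has the law of $\chi_m^2/m$, and
$$y=\frac{x+g}{\sqrt{1+d^2\chi}}$$
is uniform on the sphere and independent of $\chi$. Define
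$$b_i(x)=\lambda t_i-x^Tu_i,\qquad p_i(x)=\mathbb P\big(g^Tu_i\ge b_i(x)\mid x\big).$$
If $\chi\ge1-\delta$ and $g^Tu_i<b_i(x)$ for every $i$, then $y^Tu_i<t_i$ for every $i$. We show that this happens with positive probability.

First we bound the mean of $p_i$. We have $\mathbb Ep_i=\mathbb E\Psi(\kappa t_i)$ with $\kappa^2=\lambda^2/(1+d^2\chi)$. Here $1-\kappa^2\le d^2(\chi-1+\delta)_+$ and $1/\kappa\le1+2\chi$. By (C3), $q_id^2\le T:=16n^{\eta/5}\log n$, so (1.2) gives
$$\mathbb Ep_i\le C\Psi(t_i)\,\mathbb E\big[(1+2\chi)e^{T(\chi-1+\delta)_+/2}\big]\le C\Psi(t_i).\tag{3.1}$$
The last step uses the Cauchy–Schwarz inequality, together with $\delta T\le1$ and $\mathbb Ee^{T(\chi-1)}\le e^{2T^2/m}\le2$.

Next we choose $x$. A cap with $t_i<1/n$ has $q_i<Q$ and measure above $3/8$, so by (C2) there is at most one such cap. Call $x$ *good* if $x^Tu_i<-1/n$ for that cap and $x^Tu_i<\bar\lambda t_i$ for all the others. The caps with $q_i<Q$ exclude measure at most $3/4+o(1)$. By (1.2), each remaining cap excludes at most
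$$Ce^{-d^2Q/8}\Psi(t_i)=Cn^{-2}\Psi(t_i).$$
The good points thus have measure at least $1/5$. By (3.1) we may fix a good $x$ with $\sum_ip_i(x)\le CV$.

Since $\lambda-\bar\lambda\ge d^2/(8+8d)$, this $x$ has $b_i(x)\ge d/(16n^2)$ for all $i$. The standard deviation of $g^Tu_i$ is at most $d$, so
$$\mathbb P\big(|g^Tu_i|<b_i(x)\big)=1-2p_i(x)\ge cn^{-2}.$$
It follows that $-\log(1-2p_i(x))\le Cp_i(x)\log n$.

Šidák's inequality states that, under a centred Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities. Hence
$$\mathbb P\big(|g^Tu_i|<b_i(x)\text{ for all }i\big)\ge\exp(-Cn^{1-\eta}\log n).$$
For large $n$ this exceeds $\exp(-\delta^2m/4)$, which bounds $\mathbb P(\chi<1-\delta)$. □

**Theorem 3.3.** *Fix $a\in(0,1]$. Let $N=N(n)$ satisfy $N\ge n^{1+a}$ and $\log N=o(n\log n)$. Then, as $n\to\infty$,*
$$\sigma(n,N)=n+(1+o(1))\,n\theta_0,\qquad\text{where}\quad\theta_0=\frac{\log(n\sqrt{\log N})}{\log(N/n)}.$$
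*This value is attained by rules with equal radii.*

**Proof:** The hypotheses give $\log(N/n)\ge(a/2)\log N$ and
$$\frac{\log n}{\log N}\le\theta_0\le\frac{4\log n}{a\log N}.\tag{3.2}$$
In particular $n\theta_0\to\infty$, so it suffices to prove that $\sigma(n,N)=m(1+(1+o(1))\theta_0)$.

For the upper bound, define $\ell$ by $e^\ell=N/(2C_1n\log n\sqrt{\log N})$. Then $\ell=(1-o(1))\log(N/n)$ and $\rho=e^{-\ell/m}=n^{-o(1)}$. Lemma 3.1 gives a rule with at most $N$ balls, whose exponent is at most
$$\frac{m\log N}{\ell}=m\big(1+(1+o(1))\theta_0\big).$$

For the lower bound, fix $\gamma\in(0,1)$ and put $\theta=(1-\gamma)\theta_0$. Suppose that some rule with at most $N$ balls has exponent at most $m(1+\theta)$. With $\ell_i=-m\log\rho_i$, this means that
$$\sum_ie^{-(1+\theta)\ell_i}\le1.\tag{3.3}$$
The rule yields a covering of the sphere by caps with $(1-t_i^2)^{m/2}=e^{-\ell_i}$. Set
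$$\ell_*=\log(N/n)+\gamma a\log n\le(1+\gamma)\log(N/n),$$
and enlarge every cap with $\ell_i>\ell_*$ until its parameter is $\ell_*$. We check the conditions of Lemma 3.2 with $Q=2/(3\theta_0)$, which lies in $[1/n,n^2]$ by (3.2).

(C1) The enlarged caps have total measure at most $Ne^{-\ell_*}=n^{1-\gamma a}$. For the others, $nt_i^2\ge c\min\{\ell_i,n\}\ge c\,\ell_i/\log n$, so (1.1) gives
$$\Psi(t_i)\le C\sqrt{\log n}\;e^{-(1+\theta)\ell_i}\,\frac{e^{\theta\ell_i}}{\sqrt{1+\ell_i}}.$$
The last factor is log-convex in $\ell_i$, so its maximum on $[0,\ell_*]$ is at an endpoint. Also $e^{\theta\ell_*}\le(n\sqrt{\log N})^{1-\gamma^2}$ and $\ell_*\ge(a/2)\log N$. By (3.3), these caps have total measure $O(n^{1-\gamma^2}\sqrt{\log n})$. Thus (C1) holds with $\eta=\frac12\min\{\gamma a,\gamma^2\}$.

(C2) We have $q_i=m(e^{2\ell_i/m}-1)\ge2\ell_i$. A cap with $q_i<Q$ therefore has $\ell_i<1/(3\theta_0)<\ell_*$ and was not enlarged. By (1.1) and (3.3), such caps have total measure at most $\frac12e^{1/3}<\frac34$.

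(C3) Every cap has $q_i\le2\ell_*e^{2\ell_*/m}\le n^{o(1)}\log N$, and this is $n^{o(1)}Q$ by (3.2).

For large $n$, Lemma 3.2 now contradicts the covering. Since $\gamma$ was arbitrary, the lower bound follows. □

## 4 Splitting with Bounded Overlap

With enough sub-balls of different sizes, the overlap can be made small. Let $M(n,W)$ be the least number of balls in a rule with all radii at most $1/2$ and overlap at most $W$. Some bound on the radii is natural here, since otherwise a rule could keep almost the whole ball as one sub-ball.

We shall see that each factor of $\sqrt n$ in the range of the radii removes one logarithm from the overlap, and that no arrangement does better, however many distinct radii it uses.

### 4.1 Finding uncovered points

We construct uncovered points by a random walk. The first lemma says that a walk which is steered in only a few directions cannot concentrate on a ball, unless that ball is very small.

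**Lemma 4.1.** *Let $y_0$ have density at most $1/u$, and let $1\le K<n$ be an integer. Suppose that, given the past, $y_j-y_{j-1}$ is a centred Gaussian vector with covariance $\tau_jP_j$. Here $\tau_j>0$ is deterministic, and $P_j$ is an orthogonal projection of rank at least $n-K$ that is determined by the past. Put $\tau=\tau_1+\dots+\tau_J$. If $\rho^2\ge nK\tau$, then for every centre $c$*
$$\mathbb P\big(y_J\in B(c,\rho)\big)\le C\rho^n/u.$$

**Proof:** Let $Y_k(q,t)$ denote $\|z+\sqrt t\,G\|^2$, where $G$ is standard Gaussian in $\mathbb R^k$ and $\|z\|^2=q$. The Poisson representation of the noncentral chi-squared law gives
$$Y_k(q,t)\overset{d}{=}t\chi_k^2+Z_t(q),$$
where $Z_t(\cdot)$ is an independent compound Poisson process with nonnegative jumps and $\mathbb EZ_t(q)=q$.

The operators $\mathcal A_t\phi(q)=\mathbb E\phi(Y_{n-K}(q,t))$ form a semigroup. They preserve the class of nonnegative, nonincreasing, convex functions, because $Z_t$ has stationary, independent, nonnegative increments.

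Let $\phi$ be in this class, let $P$ have rank $k\ge n-K$, and let $G$ be standard Gaussian in $\mathbb R^n$. Then
$$\|z+\sqrt t\,PG\|^2\overset{d}{=}t\chi_k^2+Z_t(\|Pz\|^2)+\|z-Pz\|^2.$$
Lowering $k$ to $n-K$ can only increase the mean of $\phi$. By Jensen's inequality, so can replacing the last term by an independent copy of $Z_t(\|z-Pz\|^2)$. Hence $\mathbb E\phi(\|z+\sqrt t\,PG\|^2)\le\mathcal A_t\phi(\|z\|^2)$, and backward induction gives
$$\mathbb E\phi(\|y_J-c\|^2)\le\frac1u\int\mathcal A_\tau\phi(\|z\|^2)\,dz.$$

Take $\phi(q)=(1+n(1-q/\rho^2))_+$, which is at least $1$ for $q\le\rho^2$. In law, $Y_n(q,\tau)$ is $Y_{n-K}(q,\tau)$ plus an independent $\tau\chi_K^2$. The latter is at most $2K\tau\le2\rho^2/n$ with probability at least $1/2$. So
$$\mathcal A_\tau\phi(q)\le2\,\mathbb E\phi\big(Y_n(q,\tau)-2\rho^2/n\big).$$
Volume is invariant under the addition of an independent vector. The integral is therefore at most
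$$2\int\big(3+n(1-\|z\|^2/\rho^2)\big)_+dz\le2\rho^n\int_0^\infty e^{(3-h)/2}dh\le C\rho^n.\qquad\square$$

Now fix a finite family of balls of total volume at most $W$, where $W\ge1$. Let $U(r)$ be the set of points of $\mathbb B$ that lie in no ball of radius greater than $r$, and let $u(r)$ be its volume. Put $\omega=\exp((\log n)^{3/4})$.

**Lemma 4.2.** *There are absolute constants $C_0,\Lambda_0\ge2$ with the following property. If $r\le n^{-1/4}$, $\Lambda_0\le\Lambda\le(\log n)^{1/3}$ and $W/u(r)\le\Lambda$, then*
$$W/u(r')\le\exp(\Lambda^{C_0}),\qquad\text{where}\quad r'=\omega r/\sqrt n.$$

**Proof:** Write $u=u(r)$. By the pigeonhole principle there is an $r_0\in[r,\Lambda^{2\lceil\Lambda^2\rceil}r]$ such that the balls with radii in $(r_0,\Lambda^2r_0]$ have total volume at most $W/\Lambda^2\le u/\Lambda$. Set
$$\Gamma=100,\qquad T=16\log\Lambda,\qquad K=\lceil\Lambda^{256\Gamma^2+2}\rceil,\qquad r_j=\Gamma^{-j}r_0,\qquad\tau_j=Tr_{j-1}^2/n^2.$$
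Let $J=O(\log n)$ be the first index with $r_J\le r'$, and let $\tau=\sum_{j\le J}\tau_j\le2\tau_1$. The choice of $\omega$ ensures that $(r_J/2)^2\ge nK\tau$.

A ball has *class* $j$ if its radius $\rho$ lies in $(r_j,r_{j-1}]$. For such a ball, $t:=n^2\tau_j/\rho^2$ lies in $[T,\Gamma^2T]$.

*The walk.* Let $y_0$ be uniform in $U(r)$. At step $j$, for each ball $B(c,\rho)$ of class $j$, put
$$z=y_{j-1}-c,\qquad X=\frac{\|z\|^2-\rho^2}{n\tau_j}.$$
Call the ball *near* if $X\le32$, and let $k_j$ be the number of near balls. If $k_1+\dots+k_j\le K$, let $P_j$ project onto the orthogonal complement of their vectors $z$. Otherwise let $P_j=I$. Draw $y_j-y_{j-1}$ from the centred Gaussian law with covariance
$$\tau_j\big(P_j+\Gamma^{-2}(I-P_j)\big).$$

The density of this step is at most $\Gamma^{n-\operatorname{rank}P_j}$ times that of $\mathcal N(0,\tau_jI)$, and the coranks sum to at most $K$. So $y_J$ has density at most $\Gamma^K/u$. We will show that
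$$\mathbb P\big(y_J\in U(r_J)\big)\ge1/2.\tag{4.1}$$
This gives $u(r')\ge u(r_J)\ge u\Gamma^{-K}/2$, from which the lemma follows.

*Basic estimates.* Each step is the sum of two steps of the type in Lemma 4.1, with covariances $\Gamma^{-2}\tau_jI$ and $(1-\Gamma^{-2})\tau_jP_j$. For a ball of class $j$ and any $h\ge-1/4$, that lemma gives
$$\mathbb P(X\le h)\le C(1+ht/n)^{n/2}\rho^n/u\le Ce^{ht/2}\rho^n/u.\tag{4.2}$$
In particular $\mathbb E\sum_jk_j\le C\Lambda e^{16\Gamma^2T}\le CK/\Lambda$.

Let $\Delta_j=y_J-y_{j-1}$. Except with probability $2Je^{-cn}$, every step has squared length between $\frac34n\tau_j$ and $2n\tau_j$. In that case the triangle inequality gives $\|\Delta_j\|^2\ge n\tau_j/2$ for all $j$. Hence the event
$$E=\Big\{\sum_jk_j\le K\ \text{ and }\ \|\Delta_j\|^2\ge n\tau_j/2\ \text{ for all }j\Big\}$$
has probability at least $1-C/\Lambda-o(1)$.

Condition on the past before step $j$, and let $z$ be a vector determined by it. Multiplying conditional moment generating functions shows that $z^T\Delta_j$ is sub-Gaussian with variance parameter $\kappa\tau_j\|z\|^2$. We may always take $\kappa=2$. If $P_jz=0$, we may take $\kappa=1/4500$, as this exceeds $\Gamma^{-2}+1/(\Gamma^2-1)$.

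*Balls of classes $1,\dots,J$.* On $E$, a ball of class $j$ can contain $y_J$ only if $2z^T\Delta_j\le-n\tau_j(X+\frac12)$. For $X>-1/2$, the conditional probability of this inequality is at most
$$\exp\left(-\frac{t(X+\frac12)^2}{8\kappa(1+Xt/n)}\right).\tag{4.3}$$
We combine (4.2) and (4.3) in three ranges of $X$, measuring each contribution in units of $C\rho^n/u$.

- The range $X\le-1/4$ contributes at most $e^{-t/8}$, by (4.2) alone.
- If $-1/4<X\le32$, then $P_jz=0$ on $E$, and (4.3) is at most $e^{-17t}$. This range contributes at most $e^{16t-17t}$.
- If $h<X\le h+1$ for an integer $h\ge32$, then (4.3) is at most $\exp(-\min\{tX^2,nX\}/32)\le e^{-ht}$, since $n\ge32t$. These ranges contribute at most $\sum_{h\ge32}e^{(h+1)t/2-ht}\le e^{-t}$.

Since $e^{-t/8}\le\Lambda^{-2}$, the probability that $E$ holds and one of these balls contains $y_J$ is at most $CW/(\Lambda^2u)\le C/\Lambda$.

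*Larger balls.* By Lemma 4.1 and the choice of $r_0$, the balls with radii in $(r_0,\Lambda^2r_0]$ contain $y_J$ with total probability at most $C/\Lambda$.

A ball with $\rho>\Lambda^2r_0$ does not contain $y_0$. If $y_0$ is at distance $h$ from it, a separating hyperplane shows that it contains $y_J$ with probability at most $e^{-h^2/2\tau}$. Integrating over $y_0$, and using $n\sqrt\tau/\rho\le\sqrt{2T}/\Lambda^2\le1$, we obtain the bound
$$\frac1u\int_0^\infty n(\rho+h)^{n-1}e^{-h^2/2\tau}dh\le C\,\frac{n\sqrt\tau}{\rho}\,\frac{\rho^n}{u}.$$
These bounds sum to at most $C\sqrt T/\Lambda$.

*Leaving $\mathbb B$.* Since $u\ge1/\Lambda$, we have $\mathbb P(\|y_0\|^2\ge1-n^{-9/8})\le\Lambda n^{-1/8}$. Also
$$\mathbb E\big(2|y_0^T\Delta_1|+\|\Delta_1\|^2\big)\le2\sqrt\tau+n\tau\le n^{-5/4+o(1)}.$$
Markov's inequality now gives $\mathbb P(y_J\notin\mathbb B)=o(1)$.

The total probability of failure is at most $C\sqrt{\log\Lambda}/\Lambda+o(1)$. This proves (4.1) when $\Lambda_0$ is large enough. □

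### 4.2 Constructing the rule

The construction repeats the random covering of Rogers (1957) at decreasing scales, each time only where the earlier scales have left gaps. Glazyrin (2019b) exploits two sizes in a related way. We need consecutive radii to differ by a factor of only $n^{1/2+o(1)}$.

**Lemma 4.3.** *For $2\le W\le n$ there is a rule with overlap at most $W$ whose radii lie between $n^{-(\log^*n-\log^*W)/2-C}$ and $2n^{-2}$.*

**Proof:** Set
$$\lambda_1=\dots=\lambda_{12}=\tfrac12,\qquad\lambda_{13}=5W,\qquad\lambda_{j+1}=e^{\lambda_j/2}\quad(j\ge13).$$
Stop at the first $k$ with $\lambda_k\ge4\log n$, and reduce $\lambda_k$ to $4\log n$. If $\lambda\ge4\nu$ and $\nu\ge2$, then $e^{\lambda/2}\ge4e^\nu$. Hence $k\le\log^*n-\log^*W+C$.

Put $r_j=n^{-2}(\sqrt n\log n)^{1-j}$ and $\zeta=1-1/(10n)$. Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes in $\mathbb R^n$ with intensities $\lambda_j/r_j^n$. For $z\in\Pi_j$, keep the ball $B(z,r_j)$ if $\|z\|\le1+2r_1$ and, for every $i<j$, no point of $\Pi_i$ lies within $\zeta r_i$ of $z$. Since $\zeta^n\ge0.9$, the expected total volume of the kept balls is at most
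$$(1+2r_1)^n\sum_j\lambda_je^{-0.9\sum_{i<j}\lambda_i}\le(1+o(1))\Big(\frac{1/2}{1-e^{-0.45}}+5We^{-5.4}+\sum_{13\le j<k}e^{-0.4\lambda_j}\Big)\le0.73W.$$

Fix $y$ with $\|y\|\le1+r_1$. Except with probability $e^{-\lambda_k}=n^{-4}$, there is a first $j$ for which some $z\in\Pi_j$ lies within $r_j$ of $y$. If this ball is not kept, there are $i<j$ and $c\in\Pi_i$ with $\|z-c\|\le\zeta r_i$ and $\|y-c\|>r_i$.

For given $i$ and $j$, the expected number of such pairs $(z,c)$ is at most $\lambda_i\lambda_j\,\mathbb P(\|v+w\|>r_i)$. Here $v$ and $w$ are independent and uniform in $B(0,\zeta r_i)$ and $B(0,r_j)$. This event forces the cosine of the angle between $v$ and $w$ to exceed
$$\frac{r_i}{40nr_j}\ge\frac{\log n}{40\sqrt n}.$$
By (1.1), its probability is at most $e^{-c\log^2n}$. So $y$ lies in no kept ball with probability at most $2n^{-4}$.

Let $H$ be the uncovered part of $(1+r_1)\mathbb B$. By Markov's inequality, some outcome has $\operatorname{vol}H\le n^{-3}$ and kept volume at most $0.9W$. Fix such an outcome, put $r'=r_k/n^2$, and increase every radius by $r'$. This multiplies the total volume by $1+o(1)$. Any ball of radius $r'$ that contains a still uncovered point of $\mathbb B$ has its centre in $H$.

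Rogers (1957) gives a periodic covering of $\mathbb R^n$ by balls of radius $r'$ with density at most $2n\log n$. Averaging over translations, we find a translate in which the balls centred in $H$ have total volume at most $2n\log n\cdot\operatorname{vol}H=o(1)$. Adding these balls completes the covering. Finally, $r'=n^{-k/2-O(1)}$, because $k\log\log n=o(\log n)$. □

**Theorem 4.4.** *For all sufficiently large $n$, and uniformly for $2\le W\le n$,*
$$\log M(n,W)=n\log n\,\Big(\tfrac12\big(\log^*n-\log^*W\big)+O(1)\Big).$$

**Proof:** A rule with overlap at most $W$ and radii at least $r$ has at most $Wr^{-n}$ balls. The upper bound therefore follows from Lemma 4.3.

For the lower bound we may assume that $2W\le(\log n)^{1/3}$, since otherwise $\log^*n-\log^*W\le2$. Take a rule with radii at most $1/2$ and overlap at most $W$. By (1.1), a ball with $n^{-1/4}<\rho\le1/2$ covers at most a fraction
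$$C\rho^m/\sqrt n\le Cn^{-1/4}\rho^n$$
of any sphere $\|x\|=R$ with $1-1/n\le R\le1$. These spheres fill a volume of at least $1-1/e$, so $u(n^{-1/4})\ge1/2$.

Put $\Lambda_1=\max\{\Lambda_0,2W\}$ and $\Lambda_{j+1}=\exp(\Lambda_j^{C_0})$. Let $k$ be the last index with $\Lambda_k\le(\log n)^{1/3}$. The numbers $\xi_j=\Lambda_j^{2C_0}$ satisfy $\xi_{j+1}\le e^{\xi_j}$, and so
$$\log^*n-\log^*W-C\le k\le\log^*n.$$
Applying Lemma 4.2 a total of $k-1$ times, we find that
$$u(r)\ge(\log n)^{-1/3}\qquad\text{for}\quad r=n^{-1/4}(\omega/\sqrt n)^{k-1}.$$
The set $U(r)$ must be covered by balls of radius at most $r$, so the rule has at least $u(r)r^{-n}$ balls. Since $k\log\omega=o(\log n)$, this is the required bound. □

## 5 Application to Existing Splitting Rules

The first rule of Fowkes et al. (2011) uses $3^n$ balls of radius $1/2$, centred at $n^{-1/2}\{-1,0,1\}^n$. Its exponent is $n\log_23\approx1.585n$. It covers the cube inscribed in $\mathbb B$, but for $n\ge3$ it does not cover $\mathbb B$ itself. Indeed, the unit vector $(\sqrt{3n+1},1,\dots,1)/(2\sqrt n)$ is at distance greater than $1/2$ from every centre.

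Their heuristic uses $\kappa_n+1$ disjoint balls, where $\kappa_n$ is the kissing number, and gives up covering altogether. Since $(2/\sqrt3)^{n-o(n)}\le\kappa_n<3^n$ (see Conway and Sloane, 1999), Theorem 3.3 shows that this sacrifice is unnecessary in high dimensions. The same number of balls, placed and sized differently, gives a covering with exponent $n+O(\log n)$. Table 1 lists this and other consequences.

| Number of sub-balls $N$ | Best exponent $\sigma(n,N)$ |
|---|---|
| $n^2$ | $(2+o(1))\,n$ |
| $n^3$ | $(3/2+o(1))\,n$ |
| $n^b$, for fixed $b>1$ | $(b/(b-1)+o(1))\,n$ |
| $\kappa_n+1$ | $n+\Theta(\log n)$ |
| $3^n$ | $n+(3/2+o(1))\log_3n$ |

Table 1: *The best exponent of a splitting rule as $n\to\infty$.*

In particular, for large $n$ a rule with $n^3$ sub-balls covers the whole ball and has a smaller exponent than the $3^n$ rule above.

The upper limit on $N$ in Theorem 3.3 cannot be dropped. Lemma 4.3 with $W=\log n$ gives a rule with at most $n^{Cn}$ balls and exponent at most $n+\log W/\log(n^2/2)=n+o(1)$. The formula of Theorem 3.3 would predict an excess bounded away from zero.

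## 6 Conclusions

We have found the best exponent for splitting a ball into $N$ smaller balls when $n^{1+\Omega(1)}\le N\le n^{o(n)}$. In this range unequal radii do not improve the leading term of the excess over $n$, and polynomially many sub-balls already bring the exponent within any fixed factor greater than one of $n$. Beyond this range unequal radii do help, but halving the radius while at most doubling the volume takes $n^{(n/2)\log^*n+O(n)}$ balls.

The results are asymptotic in $n$, and the constructions are probabilistic. We have not determined the leading term of $\sigma(n,N)-n$ when $N\ge n^{\Omega(n)}$. The iteration count in Lemma 2.2 applies to a fixed rule in which each ball is covered by its own sub-balls. Methods that merge duplicate balls (Cartis et al., 2015), or that cover only an inscribed cube, fall outside this model.
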